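# When Noise Covariance Determines a Langevin Process: A Sharp Step-Size Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Langevin-like chain with step size $\delta$, temperature $T$ and non-Gaussian, state-dependent noise is usually modelled by the diffusion with the same noise covariance. We determine when this model is correct in the long run. Let $T\to0$ and $\delta=o(T)$, on a Morse–Bott landscape with at least two wells. The diffusion predicts the law of the chain at all times, for all bounded noises, if and only if $\delta=o(T^3)$. The same threshold governs the relative accuracy of the stationary weights of the wells. For symmetric noise the threshold is $\delta=o(T^2)$. The exponents depend neither on the dimension nor on the barrier heights, although the mixing time is exponential in $1/T$.

## 1. Introduction

To study which minimum Stochastic Gradient Descent (SGD) selects, one commonly writes the algorithm as
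$$w_{(k+1)\delta}=w_{k\delta}-\delta\nabla U(w_{k\delta})+\sqrt{\delta T}\,\xi(w_{k\delta},\eta_k),\tag{1}$$
where the $\eta_k$ are i.i.d. and $\xi(x,\eta)$ is centered with covariance $M(x)^2$. One then replaces (1) by
$$dx_t=-\nabla U(x_t)\,dt+\sqrt T\,M(x_t)\,dB_t,\tag{2}$$
whose invariant law we call $p^*$.

Cheng, Yin, Bartlett and Jordan (2020) proved that (1) and (2) remain within $O(\delta^{1/8})$ in $W_1$ for all time. They inferred that the covariance decides the performance of such an algorithm at convergence, whatever the higher moments are.

In applications $T$ is small, since it is the ratio of a learning rate to a batch size. The constant in their bound is $e^{C/T}$, so it supports the inference only for exponentially small $\delta$. At the other extreme, $\delta\asymp T$, the whole moment generating function of the noise matters (Azizian et al., 2024). This paper locates the transition between the two regimes.

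1. Theorem 1 gives an upper bound without any exponential factor. Informally,
$$\sup_k W_1(w_{k\delta},x_{k\delta})\lesssim \sqrt{\delta/T^3}.$$
The same bound holds for the *relative* error in the stationary weight of each well, however small that weight is. If third moments vanish, the main term becomes $\delta/T^2$.

2. Theorem 2 shows that both scales are sharp, for every admissible landscape with two or more wells and every admissible covariance field.

3. Section 6 applies these results to large-noise SGD, the algorithm that Cheng et al. designed to test their prediction. Its threshold is $\delta=o(T^2)$.

## 2. Related Work

Finite-horizon approximations of (1) by (2) are given by Li, Tai and E (2019) and by Ustimenko and Beznosikov (2023). Long-time results for related chains include Cheng, Bartlett and Jordan (2019), Pagès and Panloup (2020) and Ye et al. (2026). They sum local errors against a contraction or ergodicity rate, which is exponentially small on a landscape with several wells. Paulin and Whalley (2026) show that higher moments affect the bias even for a Gaussian target.

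Diffusion approximations have long been known to misjudge escape exponents (Hänggi et al., 1984). For SGD the closest work is Azizian et al. (2024), who use the theory of Freidlin and Wentzell to find the stationary weights up to factors $e^{o(1/T)}$. A change of the weights by a constant factor is invisible at that precision. The exponent 3 is the counterpart of the zone $x=o(n^{1/6})$ in Cramér's (1938) theorem on Gaussian tail approximation, with $n=1/\delta$ and $x^2=1/T$.

The proof borrows several ideas:

- Stationary laws of finite chains are stable under relative perturbations of the rates (O'Cinneide, 1993; Thiede, Van Koten and Weare, 2015).
- Poisson equations can reduce a metastable diffusion to a finite chain (Evans and Tabrizian, 2016; Rezakhanlou and Seo, 2023).
- A Lyapunov function can be obtained by modifying $U$ near its saddles (Menz and Schlichting, 2014).
- Motion along a manifold of minima can be followed through the limit map of the gradient flow (Katzenberger, 1991).

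## 3. Motivating Example

Take $d=1$, $U(x)=x$ and $M=1$, with noise independent of $x$. Put $\varepsilon=\sqrt{\delta/T}$. The process $e^{pw_t/T}$ is a martingale exactly when $\log\mathbb E e^{\varepsilon p\xi}=\varepsilon^2p$. The positive root is
$$p=2-\tfrac43\,\varepsilon\,\mathbb E\xi^3+O(\varepsilon^2).$$
By optional stopping, the chain climbs one unit with probability $e^{-p/T+O(\varepsilon)}$, while the diffusion does so with probability $e^{-2/T}$. For skewed noise, the logarithm of the ratio has order $\varepsilon/T=\sqrt{\delta/T^3}$.

A single climb therefore suggests the threshold. On a real landscape, however, the chain makes exponentially many failed climbs, wanders along valleys, and crosses barriers on many different time scales. The main work is to show that all of this costs no more than one climb.

## 4. Assumptions and Definitions

**Assumption A.**

1. $U:\mathbb R^d\to\mathbb R$ is smooth, its derivatives of each order at least two are bounded, and $\langle\nabla U(x),x\rangle\ge m|x|^2-C$ for some $m>0$.
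2. (Morse–Bott.) The critical set is a finite disjoint union of compact connected manifolds. At each critical point, the kernel of $\nabla^2U$ is the tangent space.

**Assumption B.**

1. $M$ is smooth, symmetric and uniformly positive definite. It is bounded, and so is each of its derivatives.
2. $\xi$ is measurable, $\mathbb E\xi(x,\eta)=0$, $\mathbb E\xi\xi^\top=M(x)^2$, and $|\xi|\le\beta$.

The noise may be discrete, may be discontinuous in $x$, and may depend on $\delta$ and $T$. Let $\kappa_q(x,p)$ be the $q$-th cumulant of $\langle p,\xi(x,\eta)\rangle$. Put $\kappa(x)=\sup_{|p|=1}|\kappa_3(x,p)|$ and $\kappa=\sup_x\kappa(x)$.

The *wells* $\Gamma_1,\dots,\Gamma_N$ are the critical manifolds made of local minima. Let $D_i(u)$ be the component of $\{U<U(\Gamma_i)+u\}$ containing $\Gamma_i$. Fix a small $u_0>0$ and put $D_i=D_i(u_0)$. Fix a ball $B$ containing the critical set and all the $D_i(4u_0)$. Define
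$$\mathcal E_{\rm time}=\sup_{w_0=x_0\in B}\ \sup_{k\ge0}W_1\big(\mathrm{Law}(w_{k\delta}),\mathrm{Law}(x_{k\delta})\big),\qquad 
\mathcal E_{\rm stat}=\sup_\mu\max_i\Big|\log\frac{\mu(D_i)}{p^*(D_i)}\Big|,$$
where $\mu$ ranges over the stationary laws of (1). Finally, let
$$\Delta_3=\sqrt{\delta/T^3},\qquad\Delta_4=\delta/T^2,\qquad\Delta=\kappa\Delta_3+\Delta_4 .$$

## 5. Main Results

**Theorem 1.** *Under Assumptions A and B there are $C,c,T_0>0$, depending only on $U,M,\beta,u_0,B$, such that for $T\le T_0$ and $\Delta\le1$,*
$$\mathcal E_{\rm time}\le C\big(\Delta+\sqrt\delta+e^{-c/\sqrt T}\big),\qquad \mathcal E_{\rm stat}\le C\big(\Delta+e^{-c/T}\big).$$

**Theorem 2.** *Let $U,M$ be as above, with $N\ge2$, and let $q\in\{3,4\}$. There are $c>0$ and two noise functions with the following properties. They satisfy Assumption B for some $\beta$, do not depend on $\delta$ or $T$, and are symmetric if $q=4$. Along any sequence with $T\to0$ and $\delta/T\to0$:*

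1. *For the first noise, eventually a stationary law exists and $\mathcal E_{\rm stat}\ge c\Delta_q-e^{-c/T}$.*
2. *For the second noise, $\liminf\Delta_q>0$ implies $\liminf\mathcal E_{\rm time}>0$.*

The two theorems give the threshold.

**Corollary 1.** *Let $N\ge2$, let $\beta$ be large enough, and let $T\to0$ with $\delta=o(T)$. The following are equivalent:*

1. *$\delta=o(T^3)$.*
2. *$\mathcal E_{\rm time}\to0$ for all noises satisfying Assumption B.*
3. *$\mathcal E_{\rm stat}\to0$ for all noises satisfying Assumption B.*

*If only symmetric noises are allowed, the equivalence holds with $\delta=o(T^2)$.*

**Remark 1.** Higher moments can change which minimum is selected. On a symmetric double well, $p^*$ gives each well weight close to $1/2$. If $T^3\ll\delta\ll T$, inequality (13) below shows that a skewed noise with the same covariance puts weight $1-o(1)$ on one of them.

**Remark 2.** We need more regularity of $U$ and $M$ than Cheng et al. (2020), and less regularity of $\xi$. The constants depend on the landscape and the dimension in a way that we do not track.

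## 6. Application to Stochastic Gradient Descent

Let $U=\frac1n\sum_lU_l$, and let $\zeta=\nabla U-\nabla U_l$ for a uniformly random index $l$. Large-noise SGD uses independent minibatches $\eta,\eta',\eta''$ of fixed sizes $b_1,b_2,b_2$, drawn with replacement:
$$w\ \leftarrow\ w-\frac\delta{b_1}\sum_{l\in\eta}\nabla U_l(w)+\frac{\sigma\sqrt\delta}{b_2}\Big(\sum_{l\in\eta'}\nabla U_l(w)-\sum_{l\in\eta''}\nabla U_l(w)\Big).$$
This is (1) with $M^2=\mathrm{Cov}(\zeta)$ and $T=\delta/b_1+2\sigma^2/b_2$.

**Corollary 2.** *Suppose $U,M$ satisfy the assumptions, $\zeta$ is bounded and continuous, and $T\to0$.*

1. *If $\delta=o(T^2)$, then $\mathcal E_{\rm time}\to0$ and $\mathcal E_{\rm stat}\to0$.*
2. *Suppose $N\ge2$, and the excess kurtosis of $\langle p,\zeta(x)\rangle$ has the same strict sign for all $x$ and all $p\ne0$. If $cT^2\le\delta\le T^{3/2}$, then $\liminf\mathcal E_{\rm time}>0$.*

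The proof is in Appendix B.3. Ordinary SGD has $\delta/T=b_1$, so it lies far above the threshold, in the regime of Azizian et al. (2024).

# Appendix

## A. Proofs for the Upper Bound (Theorem 1)

### A.1 Proof Overview

1. In A.2 we label each process by the last well it visited, and we state auxiliary estimates. These are proved in Appendices C and D.
2. In A.3 and A.4 we construct sub- and supersolutions. They show that each transition rate of the chain is within a factor $e^{O(\Delta)}$ of the rate of the diffusion.
3. In A.5 we pass from rates to laws, losing only a factor that depends on $N$.

### A.2 Labels and auxiliary estimates

Throughout, $T$ and $\varepsilon=\sqrt{\delta/T}$ are small. The symbol $\omega$ denotes a bound of the form $e^{-c/T}$, and $\omega_*$ a bound of the form $e^{-cT^{-3/2}}$. Let $t_0$ be $T^{-3/2}$, rounded to a multiple of $\delta$. Put
$$a=M^2,\qquad \mathcal L=-\nabla U\cdot\nabla+\tfrac T2\,a:\nabla^2,\qquad \mathcal L^\delta f(x)=\delta^{-1}\big(\mathbb E_xf(w_\delta)-f(x)\big).$$
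Let $P_t$ be the semigroup of (2). *Every statement about the chain includes the diffusion as the case $\delta=0$.*

**The local scale.** Define
$$g=(|\nabla U|^2+T)^{1/2},\qquad \ell=T/g .$$
The function $g$ is Lipschitz and $\ell\le\sqrt T\le g$. So $g$ varies by a bounded factor over distances $O(\ell)$.

Around $x$, measure length in units of $\ell(x)$ and time in units of $T/g(x)^2$. Then $\mathcal L$ is uniformly elliptic, with coefficients locally bounded in every $C^n$. The elliptic and parabolic Harnack inequalities and interior Schauder estimates therefore hold at this scale, uniformly in $T$.

Call $f>0$ *regular* on a ball if $|\nabla^nf|\le C_n\ell^{-n}f$ there for all $n$. Sums, products and bounded powers of regular functions are regular.

**Labels.** Let $R_1$ be a large constant and let $W_i=\{\operatorname{dist}(x,\Gamma_i)\le3R_1\sqrt T\}$. Let $\lambda_i\in[0,1]$ be a smooth function of $\operatorname{dist}(x,\Gamma_i)^2/T$, equal to $1$ up to distance $R_1\sqrt T$ and to $0$ beyond $2R_1\sqrt T$. Put $\lambda=\sum_i\lambda_i$ and $\lambda_{-i}=\lambda-\lambda_i$.

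A step from $x$ receives a *mark of type $i$* with probability $\delta\lambda_i(x)$, independently of the noise. For the diffusion, marks arrive at rate $\lambda_i$. After such a mark the process lies in $W_i$. The label $I_t$ is the type of the latest mark. The generators killed at a change of label are
$$\mathcal L_i=\mathcal L-\lambda_{-i},\qquad \mathcal L_i^\delta f=\mathcal L^\delta f-\lambda_{-i}(f+\delta\mathcal L^\delta f).$$

**Lemma 1 (one step).** *If $f$ is regular on a fixed ball, then away from its boundary*
$$|(\mathcal L_i^\delta-\mathcal L_i)f|\le C\,T^{-1}\big(\kappa(x)\varepsilon g^3+\varepsilon^2g^4\big)f\le C\Delta g^3f .$$
*The same holds with killing rate $0$ or $\lambda$.*

**Lemma 2 (Lyapunov functions).** *For $1/u_0\le A\le1/T$ there is a function $F_A\ge2$, regular on balls, with $T\log F_A=\gamma U+O(1)$ for a fixed $\gamma>0$, and*
$$\frac{\mathcal LF_A}{F_A}\le-c\frac{G_A}T+\frac{AT}2\lambda,\qquad G_A=\min(g^2,Ag^4).$$
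*The constants do not depend on $A$.*

**Lemma 3 (localization).** *Put $F=F_{1/T}$, and fix $0<u<u'\le4u_0$.*

(a) *$\mathcal L^\delta F\le-cF+e^{C_0/T}$. The probability of no mark by time $t$ is at most $F(w_0)e^{-ct}$. From a start in $B$, or at stationarity, $\mathbb EF(w_t)\le e^{C_0/T}$ and $\mathbb E|w_t|^2\le C$.*

(b) *From $D_i(u)$, the process stays in $D_i(u')$ until time $e^{c/T}$ with probability at least $1-\omega$.*

(c) *$\mathbb P(w_t\notin D_{I_t}(u))\le\omega$ if $w_0\in B$ and $t\ge t_0$. This holds for all $t\ge0$ if $w_0\in W_{I_0}$.*

(d) *Under a stationary law $\mu$,*
$$\mathbb P(I=i)=(1+O(\omega))\mu(D_i)+O(\omega_*),\qquad \mathbb P(I=i,\ w\notin D_i(u))\le\omega\mu(D_i)+\omega_*.$$

**Lemma 4 (mixing in a well).** *For $x,y\in D_i$, the total variation distance between $P_t(x,\cdot)$ and $P_t(y,\cdot)$ is at most $1-c$ for $t\ge2/T$. At $t=t_0$ it is at most $e^{-c/\sqrt T}$.*

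**Lemma 5 (short times).** *The bound on $\mathcal E_{\rm time}$ in Theorem 1 holds when the supremum is restricted to $k\delta\le2t_0$.*

**Lemma 6 (finite chains).** *For every Markov generator $\mathbf R$ on $N$ states,*
$$\int_0^\infty\|\mathbf Re^{t\mathbf R}f\|_\infty\,dt\le C_N\|f\|_\infty .$$

### A.3 Transition rates

Assume $N\ge2$ and choose points $z_i\in\Gamma_i$. Run the diffusion with initial label $i$, and let $\tau$ be the time of the first change of label. Ellipticity and positive recurrence give $\mathbb E_x\tau<\infty$. Define
$$r_{ij}=\frac{\mathbb P_{z_i}(I_\tau=j)}{\mathbb E_{z_i}\tau},\qquad r_i=\sum_{j\ne i}r_{ij}.$$
Lemma 3(b) gives $r_i\le\omega$. Fix $i\ne j$ and write $r=r_{ij}$.

**Lemma 7.** *We have $r\ge e^{-C/T}$. On every large ball $B_R$ there are regular functions $h,\hat h$ such that, with $\theta=e^{C/\sqrt T}r$:*

1. *$\mathcal L_ih=r-J$, where $\lambda_j\le J\le\lambda_j+\theta\lambda_{-i}$.*
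2. *$r/T\le h\le2$. Moreover $h\le\theta$ on $W_i$, and $h\ge c$ on $D_j$.*
3. *$1\le\hat h/h\le e^{C/\sqrt T}$, and*
$$\frac{\mathcal L\hat h}{\hat h}-\frac{\mathcal Lh}h\le-cT\lambda_i+\frac{Cr+J}h .$$

*Proof.* The function $\chi(x)=\mathbb P_x(I_\tau=j)-r\mathbb E_x\tau$ solves $\mathcal L_i\chi=r-\lambda_j$, and $\chi(z_i)=0$. By Lemma 3(a), the first mark from $B_{R+2}$ takes expected time at most $C/T$. Stopping at that mark gives $\chi\ge\min_{W_i}\chi-Cr/T$ on this ball. Set
$$h=\chi-\min_{W_i}\chi+(C+1)r/T .$$
Then $h\ge r/T$, and $\mathcal L_ih=r-J$ with $J=\lambda_j+h(z_i)\lambda_{-i}$. Also, $h(x_*)\le Cr/T$ at some $x_*\in W_i$.

Start in $D_l$ with $l\ne i$, and stop at the first mark or on leaving $D_l(2u_0)$. By Lemma 3(a,b),
$$h\ge\tfrac12\big(h(z_i)+\mathbf 1_{l=j}\big)-Cr/T\quad\text{on }D_l .$$
Since $h\ge r/T$, this gives $h(z_i)+\mathbf 1_{l=j}\le Ch$ on $D_l$. Hence $|\mathcal Lh|\le Ch$ throughout the ball. The Harnack inequality and then the Schauder estimates show that $h$ is regular.

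In particular $|\nabla\log h|\le Cg/T$. Integrating along paths in $W_i$ gives $h\le\theta$ on $W_i$. Therefore $h=\chi+h(z_i)\le2$. Integrating from $W_i$ to $D_j$, for one fixed value of $R$, gives $r\ge e^{-C/T}$.

We turn to $\hat h$. Inside $D_i$, the process $h(x_t)-rt$ is a martingale. So for $t\le3/T$,
$$\mathbb P_{x_*}\big(x_t\in D_i,\ h(x_t)\le\Lambda r/T\big)\ge1-C/\Lambda-\omega .$$
Take $\Lambda$ to be a large constant. By Lemma 4, the same event has probability at least $c$ from every point of $W_i$, for every $t\in[2/T,3/T]$.

Let $\lambda'\in[0,T]$ be $T$ times a smooth function of $Th/r$, equal to $T$ where $h\le\Lambda r/T$ and to $0$ where $h\ge2\Lambda r/T$. Let $\tau'$ be the time at which the diffusion is killed at rate $\lambda'+\lambda_{-i}$ or leaves $B_{R+1}$. Waiting for the first mark and applying the preceding paragraph gives $\inf_x\mathbb P_x(\tau'\le C/T)\ge c$.

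For small $c_1$, the function $v(x)=\mathbb E_xe^{c_1T\tau'}$ therefore lies in $[1,2]$. It solves
$$\mathcal Lv=-c_1Tv+(\lambda'+\lambda_{-i})(v-1),$$
so it is regular on $B_R$. Put $\hat h=h+\theta v$. Then
$$\frac{\mathcal L\hat h}{\hat h}-\frac{\mathcal Lh}h=\frac{\theta v}{\hat h}\Big(\frac{\mathcal Lv}v-\frac{\mathcal Lh}h\Big)\le\frac{\theta v}{\hat h}\Big(-c_1T+\lambda'+\frac Jh\Big).$$
Item 3 follows, because $\lambda'\le2\Lambda r/h$, and because $\theta v/\hat h$ lies in $(0,1)$ and is at least $1/2$ on $W_i$. ∎

### A.4 Barriers

An *upper barrier of rate $\rho$* for $(i,j)$ is a function $\phi$ on $\mathbb R^d$ with
$$\mathcal L_i^\delta\phi+\lambda_j\le\rho .$$
A *lower barrier* satisfies the reverse inequality. In both cases we also require $\phi/F$ to be bounded, and
$$|\phi|\le e^{o(1/T)}r\ \text{ on }W_i,\qquad \mathbb E\big[|\phi(w_t)|;I_t=i\big]\le\omega\ \text{ in the cases of Lemma 3(c)}.\tag{3}$$
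A barrier is *weak* if its inequality holds up to an error $e^{o(1/T)}r\,\mathbf 1\{x\notin D_i(u)\}$, for some fixed $u>0$.

**Lemma 8.** *If $\Delta\le1$, there are upper and lower barriers of rates $e^{\pm C(\Delta+\omega)}r$.*

*Proof.* **Step 1: a strict inequality for the diffusion.** Let $1/u_0\le A\le T^{-1/2}$ and $s\ge0$. Put $s'=C_1As$ for a large constant $C_1$, and assume $s'$ is small. On $B_R$ define
$$\Theta=(F_A/h)^s(\hat h/h)^{s'},\qquad \phi^\pm=h\,\Theta^{\pm1}.$$
These functions are regular, and $1\le\Theta\le e^{Cs/T}$.

As functions of $(h,F_A,\hat h)$, both $\phi^\pm$ are homogeneous of degree one, with $\phi^+$ concave and $\phi^-$ convex. The chain rule gives
$$\pm\Big(\frac{\mathcal L\phi^\pm}{\phi^\pm}-\frac{\mathcal Lh}h\Big)\le s\Big(\frac{\mathcal LF_A}{F_A}-\frac{\mathcal Lh}h\Big)+s'\Big(\frac{\mathcal L\hat h}{\hat h}-\frac{\mathcal Lh}h\Big).$$
By Lemma 2 and $\mathcal Lh/h=\lambda_{-i}+(r-J)/h$, the first bracket on the right is at most $-cG_A/T+AT\lambda_i/2+J/h$. By Lemma 7.3 and the choice of $C_1$, the $s'$ term absorbs its $\lambda_i$ part. Thus
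$$\pm\Big(\frac{\mathcal L_i\phi^\pm}{\phi^\pm}-\frac{r-J}h\Big)\le-cs\frac{G_A}T+Cs'\,\frac{r+J}h .\tag{4}$$

**Step 2: passage to the chain.** Take $A=T^{-1/2}$, so that $G_A\ge cg^3$ on $B_R$. Take $s=C_2T\Delta$ with $C_2$ large. The negative term in (4) then absorbs the error in Lemma 1. Since $\Theta\ge1$, on $B_{R-1}$ we get
$$\begin{aligned}\mathcal L_i^\delta\phi^+&\le(1+Cs')\,\Theta r-(1-Cs')\lambda_j,\\ \mathcal L_i^\delta\phi^-&\ge(1-Cs')\,\Theta^{-1}r-(1+Cs')(\lambda_j+\theta\lambda_{-i}).\end{aligned}\tag{5}$$
Note that $\mathcal L_i^\delta1=-\lambda_{-i}$. So $\phi^+/(1-Cs')$ and $\phi^-/(1+Cs')-\theta$ satisfy the barrier inequalities on $B_{R-1}$, with rates $e^{\pm Cs/T}r$.

**Step 3: extension to $\mathbb R^d$.** Fix $K$, independently of $R$, so that $e^{(C_0-K)/T}\le e^{-1/T}r$. Multiply the two functions by a smooth cutoff that equals $1$ on $B_{R-1}$ and has compact support in $B_R$. This leaves the inequalities unchanged on $B_{R-2}$. Everywhere, $|\mathcal L_i^\delta|$ of each product is at most $e^{1/T}$.

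Now add $\pm e^{-K/T}F$. If $R$ was chosen large enough, then $e^{-K/T}F\ge e^{2/T}$ outside $B_{R-2}$, and Lemma 3(a) gives the barrier inequalities there. Inside $B_{R-2}$ the rates change by at most $e^{-1/T}r$.

The resulting functions satisfy
$$|\phi|\le e^{o(1/T)}(h\mathbf 1_{B_R}+\theta)+e^{-K/T}F .$$
For small fixed $u$, the gradient bound on $\log h$ gives $h\le\theta e^{Cu/T}\le\omega$ on $D_i(u)$. Hence (3) follows from Lemma 3(a,c). ∎

### A.5 Proof of Theorem 1

If $N=1$, the statements about labels below are trivial, so let $N\ge2$.

Let $p_i(t)=\mathbb P(I_t=i)$. Let $n_{ij}(t)$ be the expected number of label changes from $i$ to $j$, and let $n_{\cdot i}=\sum_ln_{li}$. For an upper barrier, put $\alpha(t)=\mathbb E[\phi(w_t);I_t=i]$. Over each step, Dynkin's formula and (3) give
$$d\alpha+dn_{ij}\le\rho\,p_i\,dt+e^{o(1/T)}r_{ij}\,dn_{\cdot i}.\tag{6}$$
A lower barrier gives the reverse inequality, with the last term negated. For the diffusion, localize and apply Fatou's lemma to the term containing $F$.

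**Stationary weights.** At stationarity $d\alpha=0$. Write $\dot n_{ij}$ for the flux. We have
$$\dot n_{\cdot i}=\sum_j\dot n_{ij}=\mathbb E[\lambda_{-i};I=i]\le\mathbb P(I=i,\ w\notin D_i).$$
By Lemma 3(d), an upper or a lower barrier therefore yields, respectively,
$$\dot n_{ij}\le\rho p_i+\omega r_{ij}p_i+\omega_*,\qquad \dot n_{ij}\ge\rho p_i-\omega r_{ij}p_i-\omega_*.\tag{7}$$
The same lemma shows that (7) holds for weak barriers too.

Apply Lemma 8 with an index $i$ for which $p_i\ge1/N$. For every $j\ne i$ it gives $\mu(D_j)\ge\dot n_{ij}\ge e^{-C/T}$. All the $\omega_*$ terms are thus negligible, and
$$\dot n_{ij}/p_i=e^{O(\Delta+\omega)}r_{ij}\qquad\text{for all }i\ne j .$$

The vector $p$ is stationary for the rates $\dot n_{ij}/p_i$. By the Markov chain tree theorem, its entries are proportional to polynomials in these rates, homogeneous of degree $N-1$ and with nonnegative coefficients. So the entries of $p$ for the chain and for the diffusion agree up to a factor $e^{O(\Delta+\omega)}$. Lemma 3(d) now gives the bound on $\mathcal E_{\rm stat}$.

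**Labels at all times.** Put $\Delta'=\Delta+\omega$. First moments are bounded, so we may assume that $\Delta'$ is small. All integrals below are over $[t_0,t]$.

Let $b\ge0$ have supremum and total variation $O(1)$. Summation by parts and (3) give $|\int b\,d\alpha|\le\omega$. Multiply (6) by $b$, sum over $j$, and use $dn_{\cdot i}=dp_i+\sum_jdn_{ij}$. The result is
$$\int b\,dn_{\cdot i}\le Cr_i\int bp_i+C .$$
Insert this in (6) and in its reverse, using $e^{o(1/T)}r_i\le\omega$. Splitting a general $b$ into its positive and negative parts, we obtain
$$\Big|\int b\,dn_{ij}-r_{ij}\int bp_i\Big|\le C\Delta'r_{ij}\int|b|p_i+\omega .\tag{8}$$

Let $\mathbf R$ be the generator with rates $r_{ij}$. For a bounded, absolutely continuous $y(\cdot)\in\mathbb R^N$ of total variation $O(1)$, (8) gives
$$\langle p,y\rangle\Big|_{t_0}^t=\int\langle p,y'+\mathbf Ry\rangle+O\big(\Delta'S(y)+\omega\big),\qquad S(y)=\sum_{i\ne j}r_{ij}\int p_i|y_j-y_i|.\tag{9}$$

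Take $y(s)=e^{(t-s)\mathbf R}f$ with $\|f\|_\infty\le1$. Its variation is $O(1)$ by Lemma 6. We bound $S(y)$ by a Tanaka-type argument. Fix $i$ and apply (9) to $\tilde y_l=|y_l-y_i|$. By convexity, almost everywhere,
$$(\tilde y'+\mathbf R\tilde y)_l\ge-|y_i'|\quad(l\ne i),\qquad (\tilde y'+\mathbf R\tilde y)_i=\sum_jr_{ij}|y_j-y_i| .$$
Also $S(\tilde y)\le S(y)$. Summing over $i$ gives $S(y)\le C+C\Delta'S(y)$, and hence $S(y)\le C$ for every $t$. Applying (9) to $y$ itself now gives
$$\big\|p(t)-p(t_0)e^{(t-t_0)\mathbf R}\big\|_1\le C\Delta'.\tag{10}$$

**Conclusion.** Write $\mathsf e=\Delta+\sqrt\delta+e^{-c/\sqrt T}$. Lemma 5 covers $t\le2t_0$. Together with Lemma 3(c), it also shows that the vectors $p(t_0)$ of the two processes differ by $O(\mathsf e)$. By (10), the same is true of $p(t)$ for every $t\ge t_0$.

Let $t>2t_0$, and let $f$ be 1-Lipschitz with $f(0)=0$. Condition at time $t-t_0$ and apply Lemmas 3(c), 5 and 4, using second moments on the exceptional events. For both processes,
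$$\mathbb Ef(w_t)=\sum_ip_i(t-t_0)\,P_{t_0}f(z_i)+O(\mathsf e).$$
Subtracting the two identities completes the proof. ∎

## B. Proofs for the Lower Bound (Theorem 2)

### B.1 Tilted barriers

In this appendix $T\to0$ and $\varepsilon\to0$. Note that $\Delta_q=\varepsilon^{q-2}/T=o(1/T)$. Let $S_i=D_i(u_0/2)\setminus D_i(u_0/4)$. This is a shell that every escape from $\Gamma_i$ must cross.

**Lemma 9.** *Suppose $\kappa(x)\le C\varepsilon g(x)$ near the critical set. If $q=4$, suppose also that $\kappa=o(\varepsilon)$. Then the following hold eventually, with rates understood up to factors $1+O(\omega)$.*

(a) *Suppose that on each ball, for one choice of sign,*
$$\mp\kappa_q(x,p)\ge c\,\mathbf 1_{S_i}(x)\langle p,\nabla U(x)\rangle^q\quad\text{whenever }\langle p,\nabla U(x)\rangle\ge0 .\tag{11}$$
*Then there is $b>0$ such that each pair $(i,j)$ has a weak barrier of rate $e^{\mp b\Delta_q}r_{ij}$. It is an upper barrier for the upper sign, and a lower barrier for the lower sign.*

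(b) *Suppose $\kappa_q$ vanishes outside a fixed compact subset of $D_j$. Then for every $b'>0$, the pair $(i,j)$ has a lower barrier of rate $e^{-b'\Delta_q}r_{ij}$.*

*Proof.* In Step 1 of Lemma 8 take $s=\nu T\Delta_q$, with $\nu$ a small constant, and take $A$ to be a large constant. Let $\psi$ be smooth, equal to $0$ on $D_i(u_0/4)$, equal to $1$ outside $D_i(u_0/2)$, and a nondecreasing function of $U$ on $S_i$. Put
$$\tilde\phi^\pm=\phi^\pm\exp(\pm2b\Delta_q\psi),$$
with $b=0$ in case (b). These functions are regular. We show that the negative term $-c\nu\Delta_qG_A$ in (4) absorbs both the tilt and the discretization error.

*Near the critical set.* On $\{g\le g_0\}$, for small $g_0$, the function $\psi$ is locally constant. Lemma 1 bounds the relative discretization error by $C\Delta_qg^4$. This is absorbed if $A$ is large and $g_0$ is small in terms of $\nu$.

*Away from the critical set.* Take any sequence of points $x\in B_{R-1}$ with $g(x)\ge g_0$. By regularity, along a subsequence $x\to x_\infty$ and $h(x+Ty)/h(x)$ converges in $C^\infty_{\rm loc}$ to a function $H>0$. This function solves $\mathcal H(\nabla)H=0$ on $\mathbb R^d$, where
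$$\mathcal H(p)=\tfrac12\langle p,a(x_\infty)p\rangle-\langle p,\nabla U(x_\infty)\rangle .$$
The rescaled $\tilde\phi^\pm$ have the same limit, because $s$, $s'$ and $T\Delta_q$ tend to zero.

By the Choquet–Deny theorem, a positive entire solution with $H(0)=1$ has the form
$$H(y)=\int e^{\langle p,y\rangle}\,\mathfrak m(dp),$$
where $\mathfrak m$ is a probability measure on $\{\mathcal H=0\}$. Its mean is $\bar p=\lim T\nabla\log h(x)$.

In the variable $y$, a step equals $\varepsilon\xi-\varepsilon^2\nabla U$. By Taylor expansion, $T(\mathcal L^\delta-\mathcal L)$ acts at $y=0$ as
$$\frac\varepsilon6\,\kappa_3(x,\nabla)+\varepsilon^2\Big(\frac{\kappa_4(x,\nabla)}{24}+\frac{\mathcal H(\nabla)^2}2\Big)+o(\varepsilon^2).$$
Since $\mathcal H(\nabla)H=0$, it follows that
$$\frac{(\mathcal L^\delta-\mathcal L)\tilde\phi^\pm}{\tilde\phi^\pm}=\Delta_q\Big(\frac1{q!}\int\kappa_q(x,p)\,\mathfrak m(dp)+o(1)\Big).\tag{12}$$

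In case (b), the integral is zero. Indeed, either $\kappa_q(x,\cdot)=0$, or $x$ lies in a compact subset of $D_j$. In the latter case $c\le h\le2$ near $x$, so $H$ is bounded and $\mathfrak m=\delta_0$.

In case (a), the support of $\mathfrak m$ satisfies $\langle p,\nabla U\rangle=\frac12\langle p,ap\rangle\ge c|p|^2$. By (11) and Jensen's inequality, $\pm$ the right side of (12) is at most $\Delta_q(-c|\bar p|^{2q}\mathbf 1_{S_i}+o(1))$. The tilt changes $\pm\mathcal L\phi^\pm/\phi^\pm$ by
$$2b\Delta_q\Big(\frac{d\psi}{dU}\big(\langle a\bar p,\nabla U\rangle-|\nabla U|^2\big)+o(1)\Big)\le\Delta_q\big(Cb|\bar p|^{2q}\mathbf 1_{S_i}+o(1)\big).$$
The last inequality holds because $\bar p$ is bounded, and on $S_i$ the inner bracket is negative for small $\bar p$.

Choose $b$ small, independently of $\nu$ and $A$. The two contributions then sum to at most $o(\Delta_q)$. This bound is uniform in $x$, since the sequence was arbitrary. It is absorbed because $G_A\ge g_0^4$.

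We conclude that (5) holds for $\tilde\phi^\pm$, with its right sides multiplied by $e^{\pm2b\Delta_q\psi}$. Divide by $e^{\pm2b\Delta_q}$. The terms in $\lambda_j$ and $\lambda_{-i}$ recover their original form. The term in $r$ is multiplied by $e^{\mp2b\Delta_q}$ on $D_i(u_0/4)$, and by at most $e^{o(1/T)}$ elsewhere.

Finally, $\Theta\le e^{C\nu\Delta_q}$ and $s'=o(\Delta_q)$. Take $\nu$ small in terms of $b$, or of $b'$, and finish as in Lemma 8. ∎

### B.2 Proof of Theorem 2

**The noise.** Let $Z_0$ be uniform on the sphere of radius $\sqrt{d+2}$ with probability $d/(d+2)$, and zero otherwise. Its moments up to order four are those of a standard Gaussian. Let $Y$ be an independent scalar, chosen as follows:

- If $q=3$, then $Y=-2$ with probability $1/5$, and $Y=1/2$ otherwise.
- If $q=4$, then $Y$ is a uniform sign.

In both cases $Y$ has mean $0$, variance $1$ and negative $q$-th cumulant.

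Let $e(x)$ be the unit vector along $M^{-1}\nabla U$. Let $\varsigma_i\in[0,1]$ be continuous, equal to $1$ on $S_i$, and compactly supported in $D_i\setminus\Gamma_i$. Take $\varsigma=\varsigma_1$ for the first noise and $\varsigma=\sum_i\varsigma_i$ for the second. Define
$$\xi(x)=\begin{cases}M\big(Z_0-\langle Z_0,e\rangle e+Ye\big)&\text{with probability }\varsigma(x),\\ MZ_0&\text{otherwise.}\end{cases}$$
Both alternatives are centered with covariance $M^2$. Therefore
$$\kappa_q(x,p)=-c\,\varsigma(x)\,\frac{\langle p,\nabla U\rangle^q}{|M^{-1}\nabla U|^q},$$
and Lemma 9 applies with the upper sign. The chain is Feller, so Lemma 3(a) gives a stationary law.

**Stationary weights.** We may assume $\mathcal E_{\rm stat}\le1/T$, since otherwise there is nothing to prove. All weights are then at least $e^{-C/T}$, so the $\omega_*$ terms in (7) are negligible. Let $p^\delta$ and $p^0$ be the stationary label laws of the chain and of the diffusion.

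The flux out of label $1$ equals the flux into it. Apply Lemma 9(a) to the pairs $(1,j)$, and Lemma 9(b) with $b'=b/2$ to the pairs $(l,1)$. For the diffusion apply Lemma 8. By (7),
$$e^{-b\Delta_q}p_1^\delta r_1\ge(1-\omega)e^{-b\Delta_q/2}\sum_{l\ne1}p_l^\delta r_{l1},\qquad p_1^0r_1=(1+O(\omega))\sum_{l\ne1}p_l^0r_{l1}.$$
Hence
$$\frac{p_1^\delta}{p_1^0}\ge(1-\omega)\,e^{b\Delta_q/2}\min_{l\ne1}\frac{p_l^\delta}{p_l^0}.\tag{13}$$
With Lemma 3(d), this gives $\mathcal E_{\rm stat}\ge b\Delta_q/4-\omega$.

**Laws at finite times.** We treat any noise for which Lemma 9(a) holds for every $i$, with either sign. Suppose that $\liminf\Delta_q>0$ and that $\mathcal E_{\rm time}\to0$ along a subsequence.

Let $i$ maximize $r_i$. Start from $z_i$ with label $i$. Put $t=u/r_i$, rounded to the time grid, where $u$ is a small constant. Let $Q^\delta$ and $Q^0$ be the probabilities that the label changes by time $t$, for the chain and for the diffusion.

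Sum the barriers over $j$, and apply Dynkin's formula up to $\tau\wedge t$. By (3) and Lemma 3(c), upper barriers of total rate $\rho$, even weak ones, give $Q\le\rho t+o(1)$. Lower barriers give $Q\ge\rho t(1-Q)-o(1)$. Therefore
$$\frac u{1+u}-o(1)\le Q^0\le u+o(1).$$
There is also a constant $k>1$, independent of $u$, such that
$$Q^\delta\le\frac uk+o(1)\quad\text{(upper sign)},\qquad Q^\delta\ge\frac{ku}{1+ku}-o(1)\quad\text{(lower sign)}.\tag{14}$$

For $j\ne i$ we have $r_j\le r_i$. So the diffusion started in $W_j$ lies outside $D_j$ with probability at most $u+o(1)$, at any given time up to $t$. Since $\mathcal E_{\rm time}\to0$, the chain started in $W_j$ lies in $D_i$ with probability at most $u+o(1)$ at any such time.

The strong Markov property and Lemma 3(c) now give, for both processes,
$$(1-u)Q-o(1)\le\mathbb P(w_t\notin D_i)\le Q+o(1).$$
Both laws concentrate on the separated sets $D_l$, so the two middle probabilities differ by $o(1)$. Hence $Q^\delta\ge(1-u)Q^0-o(1)$ and $Q^0\ge(1-u)Q^\delta-o(1)$. For small $u$ this contradicts (14). ∎

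### B.3 Proof of Corollary 2

Write $\bar\zeta,\bar\zeta',\bar\zeta''$ for the three minibatch averages of $\zeta$. Then
$$\xi=\varepsilon\bar\zeta+\sigma T^{-1/2}(\bar\zeta''-\bar\zeta'),$$
which is uniformly bounded. The second term is symmetric, so $\kappa=O(\varepsilon^3)$ and $\Delta=O(\delta/T^2)$. Theorem 1 gives the first claim.

If $\delta\le T^{3/2}$, then $\kappa\le C\varepsilon\sqrt T\le C\varepsilon g$. Moreover, $\kappa_4$ converges uniformly to the fourth cumulant of $\zeta$ divided by $2b_2$. So on each ball, (11) eventually holds for every $i$. The last part of B.2 gives the second claim. ∎

## C. Discretization, Energy and Mixing Bounds

**Proof of Lemma 1.** In local units, a step equals $\varepsilon g\,\xi-(\varepsilon g)^2\nabla U/g$ and lasts for time $(\varepsilon g)^2$. Its first two moments match the generator up to $O((\varepsilon g)^4)$. Its third moment is $O(\kappa(x)(\varepsilon g)^3+(\varepsilon g)^4)$.

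Apply Taylor's formula with a fourth-order remainder, and divide by $\delta=\varepsilon^2T$. Killing contributes at most $\delta\lambda|\mathcal L^\delta f|\le C\delta f$, and $\delta\le\varepsilon^2g^4/T$. ∎

**Proof of Lemma 2.** Add a constant so that $U\ge1$. Let $\Sigma$ be a critical manifold that is not a well. Let $\pi$ be the nearest-point projection onto $\Sigma$, and let $\Pi$ be the projection onto the negative eigenspace of $\nabla^2U(\pi x)$. Near $\Sigma$, put
$$z=\Pi(x-\pi x),\qquad f=(T+|z|^2)^{1/2}.$$
Then $Dz=\Pi+O(g)$ and $-\langle z,Dz\,\nabla U\rangle\ge c|z|^2-C|z|g^2$. The Hessian of $f$ in $z$ is at least $Tf^{-3}I$. Hence
$$\mathcal Lf\ge c|z|^2/f+cT^2/f^3-Cg^2\ge c\sqrt T-Cg^2 .$$

Cut off each such $f$ in a fixed small neighborhood of its manifold. Where the cutoff varies, $g\ge c$ and $\mathcal L$ of the product is bounded. Let $V$ be $U$ minus $C_3\sqrt T$ times the sum of these products. Recall that $\mathcal LU=-|\nabla U|^2+O(T)$. For large $C_3$ and $R_1$ we get
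$$\mathcal LV\le-g^2/2+CT\lambda,\qquad|\nabla V|\le Cg .$$

Let $\vartheta$ be smooth and nondecreasing, with $\vartheta(y)=y$ for $y\le1/2$ and $\vartheta(y)=1$ for $y\ge1$. Define $V_A$ by adding to $V$, on each $D_i$, the term
$$\int_{U-U(\Gamma_i)}^\infty\big(1-\vartheta(A(y+T))\big)\,dy .$$
On $D_i$ we have $U-U(\Gamma_i)+T\asymp g^2$. So $m_A=dV_A/dU\asymp\min(1,Ag^2)$ and $|dm_A/dU|\le Cm_A/g^2$. It follows that
$$\mathcal LV_A\le m_A(-g^2/2+CT\lambda),\qquad|\nabla V_A|^2\le Cm_Ag^2 .$$
These inequalities also hold outside the $D_i$, with $m_A=1$.

On the support of $\lambda$ we have $m_A\le CAT$. So $F_A=e^{\gamma V_A/T}$ satisfies the required inequality for small $\gamma$. It is regular because $|\nabla^nV_A|\le C_nT^{1-n/2}$ for $n\ge2$. ∎

**Proof of Lemma 3.** By construction, $F=e^{\gamma U/T}$ near the wells and outside a compact set.

(a) On a fixed ball, Lemmas 1 and 2 give $\mathcal L^\delta F\le(-c+\lambda/2)F$. Outside it, smoothness of $U$ and Hoeffding's lemma give
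$$\frac{\mathbb E_xF(w_\delta)}{F(x)}\le\exp\big(-\gamma\varepsilon^2|\nabla U|^2(1-C\delta-\gamma\beta^2/2)+C\delta\big).$$
For small $\gamma$, the same drift inequality therefore holds everywhere. This proves the drift bound and the bound on $\mathbb EF$. The bound on second moments follows by Jensen's inequality. With killing at rate $\lambda$ the drift is at most $-cF$, which gives the bound on the first mark.

(b) Inside $D_i(u')$ we have $\mathcal L^\delta F\le Ce^{\gamma U(\Gamma_i)/T}$. By optional stopping, the probability of an exit by time $t$ is at most $e^{-\gamma(u'-u)/T}+Cte^{-\gamma u'/T}$.

(c) By (a), the interval $[t-t_0,t]$ contains a mark except with probability $\omega_*$. Apply (b) from the first such mark. If $w_0\in W_{I_0}$ and $t\le t_0$, apply (b) directly.

(d) Take a two-sided stationary process. By (a), the latest mark exists. From $D_i$, the label is $i$ after time $t_0$ with probability at least $1-\omega$. Hence $\mathbb P(I=i)\ge(1-\omega)\mu(D_i)$.

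The expected number of marks of type $i$ in $[-t_0,0]$ is at most $t_0\mu(D_i)$. A union bound over these marks, together with (a) and (b), gives the second estimate. Taking $u=u_0$ in it completes the first. ∎

**Proof of Lemma 4.** Near $\Gamma_i$, the limit map $\Phi$ of the gradient flow is a smooth retraction onto $\Gamma_i$, with $D\Phi\,\nabla U=0$ (Falconer, 1983). The formula $\bar{\mathcal L}v=\frac12a:\nabla^2(v\circ\Phi)$ defines a smooth elliptic operator on $\Gamma_i$, and
$$\mathcal L(v\circ\Phi)=T(\bar{\mathcal L}v)\circ\Phi+O\big(T\operatorname{dist}(x,\Gamma_i)\|v\|_{C^2}\big).$$

Start in $D_i(2u_0)$, and discard the event of leaving $D_i(4u_0)$, which has probability at most $\omega$. Itô's formula for $U$ gives $\mathbb E\operatorname{dist}(x_t,\Gamma_i)^2\le C(e^{-ct}+T)$.

Let $0\le f\le1$ and $v=P_1f|_{\Gamma_i}$. Replacing $f$ by $1-f$ if necessary, assume that $v$ has average at least $1/2$ on $\Gamma_i$. Interior estimates give $\|v\|_{C^2}\le C/T$, and hence $\|e^{s\bar{\mathcal L}}v\|_{C^2}\le C/(s+T)$ for $s\le1$. Itô's formula and positivity of the heat kernel on $\Gamma_i$ now give
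$$\mathbb E_xv(\Phi(x_{1/T}))=e^{\bar{\mathcal L}}v(\Phi(x))+O\big(\sqrt T\log(1/T)\big)\ge c .$$
If $\Gamma_i$ is a point, this is immediate.

By the parabolic Harnack inequality, $P_2f\ge c_K\,v\circ\Phi$ within distance $K\sqrt T$ of $\Gamma_i$. Thus $P_{1/T+2}f\ge c_K(c-C/K^2)$ throughout $D_i(2u_0)$. Taking $K$ large proves the first claim, even for $x,y\in D_i(2u_0)$. For the second, repeat the maximal coupling $\lfloor Tt_0/2\rfloor$ times and use Lemma 3(b). ∎

**Proof of Lemma 5.** By Lemma 3(a), the chain leaves a large fixed ball before time $2t_0$ with probability at most $\omega$. Stop it on exit. By the second moment bound, this costs at most $\omega$.

Let $f$ be 1-Lipschitz with $f(0)=0$. Sum the expected increments of $P_{t+\delta-k\delta}f(w_{k\delta})$. The shift by $\delta$ costs $O(\sqrt{\delta T})$. Let $s\ge\delta$ denote the remaining time. The argument of Lemma 1 applies in space-time, with derivatives controlled by parabolic interior estimates.

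- If $s\ge T/g^2$, use the scale $\ell$. The error per unit time is at most $C\Delta g^3$.
- If $s<T/g^2$, use the scale $\sqrt{Ts}$. The solution oscillates by $O(\sqrt{Ts})$ on the corresponding cylinder. The error per unit time is at most $C\sqrt{\delta T}/s$.

Take $A=T^{-1/2}$. Lemmas 1 and 2 and concavity of the logarithm give $\mathcal L^\delta(T\log F_A)\le-cg^3+CT^{3/2}$ on the ball. So up to the stopping time,
$$\mathbb E\int g(w_s)^3\,ds\le C(1+T^{3/2}t)\le C .$$
The total error is therefore at most $C\Delta+C\sqrt{\delta T}\log(1/\delta)+\omega$. The middle term is at most $C\sqrt\delta$ if $\log(1/\delta)\le T^{-1/2}$, and at most $Ce^{-c/\sqrt T}$ otherwise. ∎

## D. Miscellaneous

**Proof of Lemma 6.** By Dmitriev and Dynkin (1946), the eigenvalues of $\mathbf R$ lie in a sector $\{\operatorname{Re}z\le-c_N|z|\}$ with $c_N>0$. By the Cayley–Hamilton theorem, it suffices to prove the following claim.

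*If a bounded function $y$ on $[0,\infty)$ solves $\prod_{k=1}^n(\partial_t-z_k)y=0$, with all $z_k$ in this sector, then $\int|y'|\le C\sup|y|$. The constant depends only on $n$ and the sector.*

We use induction on $n$. If all $z_k$ vanish, then $y$ is constant. Otherwise, rescale time so that $\max_k|z_k|=1$. Suppose the claim fails along a sequence with $\sup|y|=1$. Pass to a subsequence on which the $z_k$ converge.

Factor the characteristic polynomial as $\mathsf p_0\mathsf p_1$, where $\mathsf p_0$ contains the roots that tend to zero. The limiting factors are coprime. Bézout's identity therefore splits $y=y_0+y_1$, where $\mathsf p_l(\partial_t)y_l=0$ and each $y_l$ is a combination of derivatives of $y$ with bounded coefficients.

These derivatives are uniformly bounded, because $y$ is bounded and solves a monic equation with bounded coefficients. The roots of $\mathsf p_1$ have real parts at most $-c$, so $y_1$ has uniformly bounded variation. The function $y_0$ is uniformly bounded and solves an equation of order less than $n$, so its variation is uniformly bounded by induction. This is a contradiction. ∎
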